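# On the Approximability of Maximum Likelihood Envelope Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope methods reduce dimension in regression and discriminant analysis by maximizing a nonconvex likelihood over subspaces. We determine the approximability of this problem up to the value of a constant. On the algorithmic side, we prove that forward selection attains at least a fraction $(1-1/e)/6$ of the maximal log-likelihood ratio, for every input and for all target dimensions $r$ simultaneously. A finite-precision version runs in polynomial time and attains the fraction $1/10$. No model assumption, eigenvalue gap or bound on the condition number is needed. In contrast, the worst-case fraction of the standard 1D algorithm is exactly $1/r$. On the hardness side, we prove that attaining a fraction $1-c$ is NP-hard for an absolute constant $c>0$, even when the within-class and total scatter matrices have all eigenvalues in $[1,2]$.

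## 1 Introduction

Envelope models (Cook, Li and Chiaromonte, 2010; Cook, 2018) are a likelihood-based approach to supervised dimensionality reduction. They seek a subspace that contains all variation in the mean and is invariant under the noise covariance. Given a within-class scatter $S_w\succ0$ and a total scatter $S_t\succeq S_w$, the maximum likelihood envelope of dimension $r$ solves

$$
G_r^*=\max_{W\in\mathbb R^{d\times r},\ W^\top W=I_r}\ \Big\{-\log\det(W^\top S_wW)-\log\det(W^\top S_t^{-1}W)\Big\}. \tag{1}
$$

**Envelope models.** Problem (1) arises in multivariate regression and in linear discriminant analysis (Zhang and Mai, 2019). It is also the likelihood counterpart of partial least squares (Helland, 1992; Cook, Helland and Su, 2013). With other matrices in place of $S_w$ and $S_t$, it defines the general envelope estimators of Cook and Zhang (2015).

**Why global optimization matters.** The objective in (1) equals

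$$
\log\frac{\det(W^\top S_tW)}{\det(W^\top S_wW)}-\log\big[\det(W^\top S_tW)\det(W^\top S_t^{-1}W)\big].
$$

The first term is a Fisher determinant ratio. The second is a penalty that vanishes on invariant subspaces of $S_t$. An eigendecomposition optimizes either term alone, but no such formula is known for their difference. Yet the estimator, its likelihood ratio tests and its information criteria are all defined through the global maximum.

**The gap.** To our knowledge, neither a constant-factor guarantee nor a hardness result was known for (1). The closest work is the following.

- **Iterative methods** optimize over the Grassmannian (Cook, Li and Chiaromonte, 2010) or over a chart of it, starting from selected eigenvectors (Cook, Forzani and Su, 2016). They search for local optima.
- **The 1D algorithm** (Cook and Zhang, 2016, 2018) extracts one direction at a time. It recovers the envelope from population matrices and is $\sqrt n$-consistent. These guarantees assume that an envelope of the chosen dimension exists.
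- **Principal component selection** (Zhang, Deng and Mai, 2023) has finite-sample guarantees under an envelope model with spectral assumptions.
- **Hardness results** are known for general quadratic objectives on Grassmann and Stiefel manifolds (Lai, Lim and Ye, 2025; Lai, Lim and Tang, 2025) and for the unbalanced Procrustes problem (Shu, 2026). They do not cover (1).

**Contributions.** We prove three results.

1. **A constant-factor guarantee** (Section 5). Forward selection produces one nested sequence of subspaces whose $r$-th member has value at least $\frac{1-1/e}{6}G_r^*$ for every $r$. The value $G_r^*/10$ is attainable in polynomial time.
2. **The exact ratio of the 1D algorithm** (Section 6.1). It always attains $G_r^*/r$, and the factor $1/r$ cannot be improved.
3. **Hardness of approximation** (Section 6.2). Problem (1) is NP-hard and has no polynomial-time approximation scheme unless P = NP.

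## 2 Preliminaries

### 2.1 Notation

We identify a symmetric matrix $Z$ with its quadratic form and write $Z[X]=X^\top ZX$ for a vector or matrix $X$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

For $Z\succ0$ and a subspace $\mathcal F$, the *quotient form* is

$$
(Z/\mathcal F)[x]=\min_{y\in\mathcal F}Z[x+y].
$$

It is a Schur complement. We view it both as a positive definite form on $\mathbb R^d/\mathcal F$ and as a semidefinite form on $\mathbb R^d$. If $W$ is a basis of $\mathcal F$, then

$$
\det Z[(W,x)]=\det Z[W]\cdot(Z/\mathcal F)[x]. \tag{2}
$$

### 2.2 Scatter Matrices and the Envelope Likelihood

For $n$ labeled samples in $\mathbb R^d$, let $S_w\succ0$ and $S_b\succeq0$ be the within-class and between-class scatter matrices, and let $S_t=S_w+S_b$. In regression these are the residual, fitted and total scatter matrices.

The envelope model with subspace $\mathcal F$ has Gaussian classes with a common covariance $\Sigma$. It requires that $\Sigma\mathcal F=\mathcal F$ and that all mean differences lie in $\mathcal F$. Its maximized log-likelihood exceeds that of the model with equal means by $\frac n2G(\mathcal F)$, where $G(\mathcal F)$ is the objective in (1) (Cook, Li and Chiaromonte, 2010).

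We use a coordinate-free version of this objective.

**Definition (Gain).** For a triple $(E,A,B)$ of positive definite forms, the *gain* of a subspace $\mathcal F$ with basis $W$ is

$$
G(\mathcal F)=2\log\det E[W]-\log\det A[W]-\log\det B[W],
$$

with $G(\{0\})=0$. We write $G(x)$ for the gain of the line through $x$, and $G_r^*$ for the largest gain in dimension $r$.

The gain does not depend on the basis. Problem (1) corresponds to the *envelope triple* $(I,S_w,S_t^{-1})$. Let $G_{/\mathcal F}$ be the gain for the *quotient triple* $(E/\mathcal F,A/\mathcal F,B/\mathcal F)$. By (2),

$$
G(\mathcal F+\mathbb Rx)=G(\mathcal F)+G_{/\mathcal F}(x)\qquad(x\notin\mathcal F). \tag{3}
$$

### 2.3 Two Sequential Estimators

Both estimators start from $\mathcal F_0=\{0\}$ and add one unit vector $w\perp\mathcal F_k$ at each step. They choose $w$ to minimize

$$
\begin{aligned}
&\log(S_w/\mathcal F_k)[w]+\log(S_t^{-1}/\mathcal F_k)[w] &&\text{(forward selection)},\\
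&\log S_w[w]+\log(S_t^{-1}/\mathcal F_k)[w] &&\text{(1D algorithm)}.
\end{aligned}
$$

By (3), forward selection adds the direction that increases the likelihood most. On $\mathcal F_k^\perp$, the form $S_t^{-1}/\mathcal F_k$ is the inverse of the compression of $S_t$, so the second rule is that of Cook and Zhang (2016).

## 3 Decomposition of the Envelope Likelihood

We split the gain into a signal and a penalty by whitening with the geometric mean of $A$ and $B$.

### 3.1 Whitening by the Geometric Mean

Any two positive definite forms $A,B$ admit *normal coordinates*, in which $A=\Lambda$ and $B=\Lambda^{-1}$ with $\Lambda$ diagonal. Their geometric mean $\Gamma=A\#B$ is the form that equals $I$ in these coordinates. We use its extremal characterization (Pusz and Woronowicz, 1975; Ando, 1979):

$$
A\#B\ \text{ is the largest symmetric } Z \text{ such that }\ \begin{pmatrix}A&Z\\Z&B\end{pmatrix}\succeq0. \tag{4}
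$$

Call a triple *admissible* if $\Gamma\preceq E$. Call a basis $X$ of a subspace *balanced* if $A[X]=\mathrm{diag}(t_i^{-1})$ and $B[X]=\mathrm{diag}(t_i)$ for some $t_i>0$. Every subspace has a balanced basis, by simultaneous diagonalization.

**Lemma 1 (Properties of the geometric mean).**

(i) The envelope triple is admissible.

(ii) Every balanced basis satisfies $\Gamma[X]\preceq I$.

(iii) For every proper subspace $\mathcal F$, we have $(A/\mathcal F)\#(B/\mathcal F)\preceq\Gamma/\mathcal F$. Hence quotients of admissible triples are admissible.

*Proof.* (i) By (4), the geometric mean is monotone in each argument. Thus $S_w\#S_t^{-1}\preceq S_t\#S_t^{-1}=I$.

(ii) Take $Z=\Gamma$ in (4) and compress each block by $X$. This gives $\Gamma[X]\preceq A[X]\#B[X]=I$.

(iii) View $\Gamma'=(A/\mathcal F)\#(B/\mathcal F)$ as a form on the whole space. Since $A/\mathcal F\preceq A$ and $B/\mathcal F\preceq B$, it is feasible in (4), so $\Gamma'\preceq\Gamma$. It is constant on cosets of $\mathcal F$, so $\Gamma'\preceq\Gamma/\mathcal F$. If $\Gamma\preceq E$, then also $\Gamma/\mathcal F\preceq E/\mathcal F$. ∎

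### 3.2 Signal and Penalty

For an admissible triple and a basis $W$ of $\mathcal F$, define

$$
\mathrm{sig}(\mathcal F)=\log\frac{\det E[W]}{\det\Gamma[W]},\qquad
\mathrm{pen}(\mathcal F)=\log\frac{\det A[W]\det B[W]}{(\det\Gamma[W])^2}.
$$

The signal is nonnegative by admissibility, and the penalty by Lemma 1(ii). They satisfy

$$
G=2\,\mathrm{sig}-\mathrm{pen}. \tag{5}
$$

**Corollary 2 (Comparison with one dimension).** Every admissible triple satisfies $0\le G_1^*\le G_r^*\le rG_1^*$.

*Proof.* In normal coordinates, the $i$-th coordinate vector has gain $2\log E_{ii}\ge0$. The same holds in every quotient, so by (3) any proper subspace can be enlarged without lowering its gain. Finally, if $X$ is a balanced basis of $\mathcal F$, Hadamard's inequality gives

$$
G(\mathcal F)=2\log\det E[X]\le\sum_i2\log E[x_i]=\sum_iG(x_i).\qquad∎
$$

## 4 Structure of the One-Dimensional Problem

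A small gain could be the difference between a large signal and a large penalty. We show that this cancellation cannot occur at an optimal direction.

For $t>0$, put $H_t=\frac12(tA+t^{-1}B)$. Then

$$
\sqrt{A[x]B[x]}=\min_{t>0}H_t[x]. \tag{6}
$$

Consequently, $G_1^*\le g$ holds if and only if $E\preceq e^{g/2}H_t$ for all $t$. This is the case $\beta=1$ of the next lemma.

**Lemma 3 (Self-improvement).** Let the triple be admissible and let $\rho^2=e^{G_1^*}-1$. For all $t>0$ and $\beta\in(0,1]$,

$$
E\preceq\sqrt{\beta^2+\rho^2}\,H_t+(1-\beta)\Gamma.
$$

*Proof.* By continuity, it suffices to prove the inequality for every $\rho>0$ with $\rho^2\ge e^{G_1^*}-1$. Use normal coordinates, so that $C=E-I\succeq0$ and $H_t\succeq I$. For $\varphi\in(0,\pi)$, consider the statement

$$
C\preceq\frac{\rho}{\sin\varphi}\,(H_t-\cos\varphi\,I)\quad\text{for all }t>0. \tag{7}
$$

At $\varphi_0=\arctan\rho$, it reads $E\preceq\sqrt{1+\rho^2}\,H_t$, which holds by (6).

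The right side of (7) is positive definite. Therefore (7) is equivalent to

$$
\sin\varphi\; b^\top(H_t-\cos\varphi\,I)^{-1}b\le\rho
\quad\text{for all } t>0 \text{ and all } b=C^{1/2}y \text{ with } |y|=1.
$$

Fix such a $b$. The left side is the value at $z=e^{\mathrm i\varphi}/t$ of

$$
\Psi(z)=2\,\mathrm{Im}\sum_j\frac{b_j^2\Lambda_{jj}}{\Lambda_{jj}-z}.
$$

This function is harmonic in a neighborhood of the closed sector $\varphi_0\le\arg z\le\pi$. It is at most $\rho$ on the ray $\arg z=\varphi_0$, vanishes on $(-\infty,0]$, and tends to zero at infinity. By the maximum principle, $\Psi\le\rho$ throughout the sector. Hence (7) holds for every $\varphi\in[\varphi_0,\pi)$.

Choose $\varphi$ with $\cot\varphi=\beta/\rho$. Then (7) becomes $C\preceq\sqrt{\beta^2+\rho^2}\,H_t-\beta I$, as required. ∎

**Corollary 4 (No cancellation).** Let the triple be admissible.

(i) If $G(x)=G_1^*$, then $\mathrm{sig}(x)\le G(x)$.

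(ii) Every subspace $\mathcal F_k$ produced by forward selection satisfies $\mathrm{sig}(\mathcal F_k)\le G(\mathcal F_k)$ and $\mathrm{pen}(\mathcal F_k)\le G(\mathcal F_k)$.

*Proof.* (i) Normalize $\Gamma[x]=1$. Put $h=\sqrt{A[x]B[x]}$ and $\gamma=e^{G_1^*/2}=\sqrt{1+\rho^2}$, so that $E[x]=\gamma h$. Lemma 3 and (6) give

$$
h\Big(\gamma-\sqrt{\beta^2+\rho^2}\Big)\le1-\beta.
$$

Dividing by $1-\beta$ and letting $\beta\uparrow1$ yields $h\le\gamma$. Thus $\mathrm{sig}(x)=\log(\gamma h)\le2\log\gamma=G(x)$.

(ii) Let $x$ be the direction added to $\mathcal F_k$, and let $\Gamma'=(A/\mathcal F_k)\#(B/\mathcal F_k)$. By (2), Lemma 1(iii), and part (i) for the quotient triple,

$$
\mathrm{sig}(\mathcal F_{k+1})-\mathrm{sig}(\mathcal F_k)
=\log\frac{(E/\mathcal F_k)[x]}{(\Gamma/\mathcal F_k)[x]}
\le\log\frac{(E/\mathcal F_k)[x]}{\Gamma'[x]}
\le G_{/\mathcal F_k}(x).
$$

Summing and using (3) bounds the signal. The bound on the penalty follows from (5). ∎

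## 5 Approximation Guarantees

### 5.1 An Exchange Inequality

The usual analysis of a greedy method compares the current solution with its union with an optimal one. That argument fails here, because the gain is not monotone under inclusion of subspaces. The following inequality replaces it.

**Lemma 5 (Exchange inequality).** Let the triple be admissible. Let $\mathcal F$ be a proper subspace, and put $g=\max_{x\notin\mathcal F}G_{/\mathcal F}(x)$. Then every subspace $\mathcal O$ of dimension $r$ satisfies

$$
G(\mathcal O)\le4\,\mathrm{sig}(\mathcal F)+2\,\mathrm{pen}(\mathcal F)+6rg.
$$

*Proof.* Use normal coordinates and put $C=E-I\succeq0$. Orthogonality refers to these coordinates. Let $P$ be the orthogonal projector onto $\mathcal F$, and set

$$
\bar P=I-P=\Gamma/\mathcal F,\qquad C'=E/\mathcal F-\bar P\succeq0,\qquad
H_t'=\tfrac12\big(t\,(A/\mathcal F)+t^{-1}(B/\mathcal F)\big).
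$$

**Step 1: Removing the signal already captured.** The function $\phi(Z)=\log\det(I+C^{1/2}ZC^{1/2})$ is monotone on semidefinite matrices. It satisfies $\phi(2P)\le2\phi(P)=2\,\mathrm{sig}(\mathcal F)$.

Let $V$ be an orthonormal basis of $\mathcal O$. Then $\mathrm{sig}(\mathcal O)=\phi(VV^\top)$ and

$$
VV^\top\preceq2PVV^\top P+2\bar PVV^\top\bar P\preceq2P+2\bar PVV^\top\bar P.
$$

The matrix determinant lemma gives

$$
\mathrm{sig}(\mathcal O)\le\phi(2P)+\log\det\Big(I+2V^\top\bar PC^{1/2}(I+2C^{1/2}PC^{1/2})^{-1}C^{1/2}\bar PV\Big).
$$

The right side can only increase if the factor $2$ inside the inverse is dropped. For an orthonormal basis $W$ of $\mathcal F$, the Woodbury identity gives

$$
\bar PC^{1/2}(I+C^{1/2}PC^{1/2})^{-1}C^{1/2}\bar P
=\bar P\big(C-CW(I+C[W])^{-1}W^\top C\big)\bar P=C'.
$$

Hence $\mathrm{sig}(\mathcal O)\le2\,\mathrm{sig}(\mathcal F)+\log\det(I+2C')[V]$.

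By (5), $G(\mathcal O)$ is therefore at most $4\,\mathrm{sig}(\mathcal F)$ plus the gain of $\mathcal O$ for the triple $(I+2C',A,B)$. Evaluate that gain in a balanced basis $X=(x_1,\dots,x_r)$ of $\mathcal O$, with parameters $t_i$:

$$
G(\mathcal O)\le4\,\mathrm{sig}(\mathcal F)+2\log\det(I+2C')[X]. \tag{8}
$$

**Step 2: Two orthonormal frames for each subspace.** Put $x_i^\pm=(t_i\Lambda)^{\pm1/2}x_i$. Since $X$ is balanced, the matrices $X_+$ and $X_-$ with these columns both have orthonormal columns. Since $\langle x_i^+,x_i^-\rangle=|x_i|^2$,

$$
\Delta^2:=\|X_+-X_-\|_F^2=2r-2\sum_i|x_i|^2. \tag{9}
$$

Define $Y_\pm$ and $\Delta'=\|Y_+-Y_-\|_F$ in the same way from a balanced basis $Y$ of $\mathcal F$. Lemma 1(ii) gives $XX^\top\preceq I$ and $YY^\top\preceq P$. Using $1-s\le-\log s$, we also have

$$
\Delta'^2=2\,\mathrm{tr}(P-YY^\top)\le-2\log\det(Y^\top Y)=\mathrm{pen}(\mathcal F). \tag{10}
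$$

**Step 3: The effect of passing to the quotient.** We claim that

$$
2\sum_i(H'_{t_i}-\bar P)[x_i]\le(\Delta+\Delta')^2. \tag{11}
$$

The basis $Y$ is orthogonal for both $A$ and $B$. Projecting $x_i$ onto $\mathcal F$ in each of these inner products gives

$$
2H'_{t_i}[x_i]=2-\sum_j\big(\langle y_j^+,x_i^+\rangle^2+\langle y_j^-,x_i^-\rangle^2\big). \tag{12}
$$

By (9), $2\sum_i\bar P[x_i]=2r-\Delta^2-2\,\mathrm{tr}(PXX^\top)$. Moreover,

$$
\mathrm{tr}(PXX^\top)\le\mathrm{tr}(P-YY^\top)+\|Y^\top X\|_F^2
=\tfrac12\Delta'^2+\sum_{i,j}\langle y_j^+,x_i^-\rangle\langle y_j^-,x_i^+\rangle.
$$

The equality holds because each product in the last sum equals $\langle y_j,x_i\rangle^2$. Thus the left side of (11) is at most $\Delta^2+\Delta'^2+\Xi$, where

$$
\Xi=\sum_{i,j}\Big(2\langle y_j^+,x_i^-\rangle\langle y_j^-,x_i^+\rangle-\langle y_j^+,x_i^+\rangle^2-\langle y_j^-,x_i^-\rangle^2\Big).
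$$

Apply $2ab-c^2-e^2\le\frac12\big((a+b)^2-(c+e)^2\big)$ to each term and factor the difference of squares. This gives

$$
\Xi\le-\tfrac12\big\langle(Y_+-Y_-)^\top(X_+-X_-),\ (Y_++Y_-)^\top(X_++X_-)\big\rangle.
$$

The first matrix has nuclear norm at most $\Delta\Delta'$, and the second has operator norm at most $4$. Hence $\Xi\le2\Delta\Delta'$, which proves (11).

**Step 4: Bounding the remaining signal.** Put $\rho^2=e^g-1$ and $\lambda=\sqrt{1/9+\rho^2}$. Apply Lemma 3 to the quotient triple with $\beta=1/3$. Together with Lemma 1(iii), it gives $E/\mathcal F\preceq\lambda H_t'+\frac23\bar P$. Equivalently,

$$
C'\preceq\big(\lambda-\tfrac13\big)H_t'+\tfrac13(H_t'-\bar P)\quad\text{for all }t>0.
$$

Evaluate this at $x_i$ with $t=t_i$, and note that $H'_{t_i}[x_i]\le1$ by (12). Set $\sigma=\frac13+2\lambda\ge1$. Then (9) and (11) yield

$$
\mathrm{tr}\,(I+2C')[X]\le r\sigma-\tfrac12\Delta^2+\tfrac13(\Delta+\Delta')^2\le r\sigma+\Delta'^2.
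$$

The last step is the Cauchy–Schwarz bound $(\Delta+\Delta')^2\le3(\frac12\Delta^2+\Delta'^2)$. By convexity of the square,

$$
\sigma^2=\big(\tfrac13+\tfrac23\cdot3\lambda\big)^2\le\tfrac13+6\lambda^2=1+6\rho^2\le e^{6g}.
$$

The arithmetic–geometric mean inequality for the eigenvalues now gives

$$
2\log\det(I+2C')[X]\le2r\log(\sigma+\Delta'^2/r)\le6rg+2\Delta'^2.
$$

Combining this with (8) and (10) proves the lemma. ∎

### 5.2 Approximation Theorem

**Theorem 6 (Constant-factor approximation).** Let $S_t\succeq S_w\succ0$. Let $\mathcal F_1\subset\dots\subset\mathcal F_d$ be produced by forward selection, with ties broken arbitrarily. Then for every $r\in\{1,\dots,d\}$,

$$
G(\mathcal F_r)\ge\frac{1-(1-1/r)^r}{6}\,G_r^*\ge\frac{1-1/e}{6}\,G_r^*.
$$

*Proof.* Write $G_k=G(\mathcal F_k)$. For $k<r$, apply Lemma 5 to $\mathcal F_k$ and an optimal $\mathcal O$. Here $g=G_{k+1}-G_k$, so Corollary 4(ii) gives

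$$
G_r^*\le6G_k+6r(G_{k+1}-G_k). \tag{13}
$$

Equivalently, $G_r^*/6-G_{k+1}\le(1-1/r)(G_r^*/6-G_k)$. Iterating from $G_0=0$ proves the theorem. ∎

**Corollary 7 (Polynomial time).** Given rational $S_w\succ0$ and rational $S_b\succeq0$ with $S_b\ne0$, a deterministic polynomial-time algorithm computes rational bases of nested subspaces $\mathcal F_r$ with $\dim\mathcal F_r=r$ and $G(\mathcal F_r)\ge G_r^*/10$ for all $r$.

The proof (Appendix A) reduces each step to a search over the scalar $t$ in (6) and shows that the analysis tolerates rounding. In the excluded case $S_b=0$, any $r$-dimensional invariant subspace of $S_t$ is optimal.

## 6 Lower Bounds

### 6.1 The Worst Case of the 1D Algorithm

The 1D algorithm differs from forward selection only in using $S_w$ in place of its Schur complement. This change removes the constant-factor guarantee.

**Theorem 8 (Exact ratio of the 1D algorithm).** Suppose every step of the 1D algorithm is solved globally.

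(i) Its $r$-dimensional output has gain at least $G_r^*/r$.

(ii) For every $r\ge2$ and $\varepsilon>0$, there is an instance with $d=2r-1$ and $G_r^*>0$ on which its gain is at most $(1/r+\varepsilon)G_r^*$.

The proof is in Appendix B. In the example, the first direction hides the rest of the signal from the 1D criterion.

### 6.2 Hardness of Approximation

**Intuition.** Take $S_t=I+\varepsilon D$ and $S_b=\varepsilon^2C$. To leading order, the gain of a subspace with projector $P$ is

$$
\varepsilon^2\big(\mathrm{tr}(CP)-\tfrac12\|DP-PD\|_F^2\big).
$$

A constant gap calls for $C$ and $D$ of bounded norm. Then $D$ has only boundedly many well-separated eigenvalues, so it cannot by itself force $P$ to be nearly diagonal. We obtain this rigidity from an expander encoded in $C$.

**Theorem 9 (No approximation scheme).** There is an absolute constant $c>0$ such that it is NP-hard to estimate $G_r^*$ within relative error $c$. Consequently, it is NP-hard to find an $r$-dimensional subspace of gain at least $(1-c)G_r^*$. This holds even when all of the following are true:

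- The target dimension is $r=d/2$.
- The entries of $S_w$ and $S_t$ are rationals of bounded bit length.
- We have $I\preceq S_w\preceq S_t\preceq2I$.
- The matrix $S_t$ is diagonal with six distinct eigenvalues.

The proof (Appendix C) is a reduction from Max-Cut on graphs of degree at most three.

**Remark (Realization by data).** The hardness also holds when the input is a labeled data set. A rational semidefinite matrix can be written in polynomial time as a sum of terms $zz^\top$ with $z$ rational. To do so, take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and expand $ab$ in binary. Now write $S_w/2=\sum_iy_iy_i^\top$ and $S_b/2=\sum_jz_jz_j^\top$. One class consisting of the points $\pm y_i$, together with a singleton class at each point $\pm z_j$, has exactly these scatter matrices.

## 7 Discussion

### 7.1 Connections to Existing Methods

**Sequential envelope estimation.** Extracting envelope directions one at a time is the approach of Cook and Zhang (2016). Theorems 6 and 8 show that the form of the deflation determines whether the worst-case loss is a constant or a factor $r$.

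**Greedy maximization.** The final recursion in Theorem 6 is that of Nemhauser, Wolsey and Fisher (1978). Das and Kempe (2011) extended it to regression objectives that are not submodular, with constants controlled by eigenvalues of the data. The constants in Lemma 5 are absolute.

**Quantum expanders.** Appendix C uses a known principle: an expanding group gives a spectral gap for its conjugation action on matrices. It underlies constructions of quantum expanders such as that of Harrow (2008).

### 7.2 Practical Implications

**Implementation.** A 1D solver becomes a forward selection solver when one compression is replaced by a Schur complement. Each step must be solved globally, which (6) reduces to a one-parameter eigenvalue problem.

**Choosing the dimension.** A single run provides a guaranteed starting point for every $r$. Any later iteration that increases the likelihood preserves the guarantee.

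### 7.3 Limitations and Open Questions

The best polynomial-time fraction lies between $1/10$ and $1-c$ unless P = NP, and we do not determine it. Our hard instances have a between-class scatter of unbounded rank. The complexity of exact maximization for two classes, or for a single response, remains open. Finally, the guarantees concern the likelihood gain over the model with equal means. They do not bound the angle to an optimal subspace.

## 8 Conclusion

Maximum likelihood envelope estimation has a polynomial-time constant-factor approximation, and it has no approximation scheme unless P = NP. Forward selection attains a constant factor in all dimensions at once, while the 1D algorithm can lose a factor equal to the target dimension. The positive result rests on whitening by the geometric mean of $S_w$ and $S_t^{-1}$, after which the penalty of an optimal direction never exceeds its gain.

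## Appendix A: Proof of Corollary 7

Let $\tau=\mathrm{tr}(S_t^{-1}S_b)\in(0,d)$. A unit eigenvector $e$ of $S_t$ with eigenvalue $s$ has gain $-\log(1-S_b[e]/s)\ge S_b[e]/s$. Averaging over an eigenbasis gives $G_r^*\ge G_1^*\ge\tau/d$. Set

$$
\eta=\frac{\tau}{1000d^2},\qquad\kappa=\mathrm{tr}(S_t)\,\mathrm{tr}(S_w^{-1}).
$$

At a current subspace $\mathcal F$, put $\gamma_x=e^{G_{/\mathcal F}(x)/2}$ and $\gamma=\max_x\gamma_x=e^{g/2}\ge1$. Call $x$ *accurate* if $\gamma_x\ge\gamma-\eta^2/(2\gamma)$.

**Step 1: Accurate steps suffice.** An accurate $x$ has $G_{/\mathcal F}(x)\ge g+2\log(1-\eta^2/2)\ge g-\eta$.

Repeat the proof of Corollary 4(i) in the quotient, with $\beta=1-\eta$. It gives $h(\gamma_x-\sqrt{\beta^2+\rho^2})\le\eta$. Since $\gamma-\sqrt{\beta^2+\rho^2}\ge(1-\beta^2)/(2\gamma)$, the bracket is at least $(\eta-\eta^2)/\gamma$. Hence $h\le\gamma/(1-\eta)$, and the signal of $x$ in the quotient satisfies

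$$
\log(\gamma_xh)\le g+2\eta\le G_{/\mathcal F}(x)+3\eta.
$$

As in Corollary 4(ii), accurate steps therefore give $\mathrm{sig}(\mathcal F_k)\le G_k+3k\eta$. By (5), $4\,\mathrm{sig}+2\,\mathrm{pen}=8\,\mathrm{sig}-2G$. Lemma 5 then yields (13) with $G_r^*$ replaced by $G_r^*-30r\eta\ge0.97\,G_r^*$. This suffices, because $0.97(1-1/e)/6>1/10$.

**Step 2: Computing a step.** Write the quotient triple $(E',A',B')$ in a rational basis of $\mathcal F^\perp$. By (6), $\gamma>\gamma_0$ holds exactly when

$$
\gamma_0(t^2A'+B')-2tE'
$$

fails to be positive semidefinite for some $t>0$.

A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. For rational $\gamma_0$, these are polynomials in $t$ of degree at most $2d$, obtained from the characteristic polynomial. Univariate root isolation decides in polynomial time whether one of them is negative somewhere on $(0,\infty)$, and if so finds a rational $t$ where it is. Symmetric Gaussian elimination then gives a rational $x$ with $\gamma_x>\gamma_0$.

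On $\mathcal F^\perp$, the eigenvalues of a quotient form lie between the extreme eigenvalues of the original form. Thus $1\le\gamma\le\kappa$. Bisection on $\gamma_0\in[1/2,\kappa]$ finds $x$ with $\gamma-\gamma_x\le\eta^2/(4\kappa)$ in polynomial time.

**Step 3: Bit lengths.** The same eigenvalue bounds show that $x\mapsto\gamma_x$ has gradient $O(\kappa^2)$ within distance $1/2$ of the unit sphere of $\mathcal F^\perp$. This bound does not depend on $\mathcal F$. Normalize the vector from Step 2 and round each coordinate to $O(\log(d\kappa/\eta))$ bits, losing at most another $\eta^2/(4\kappa)$. The rounded vector is accurate. All selected vectors obey the same polynomial bound on bit length, so the whole computation takes polynomial time. ∎

## Appendix B: Proof of Theorem 8

Call the negative of the 1D criterion the *score* of a direction.

*Part (i).* The first step attains $G_1^*$. At each later step, an eigenvector of the compression of $S_t$ to $\mathcal F_k^\perp$ has nonnegative score. Since $S_w/\mathcal F_k\preceq S_w$, the increase in gain is at least the score of the chosen direction. The output therefore has gain at least $G_1^*$, and $G_1^*\ge G_r^*/r$ by Corollary 2.

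*Part (ii).* Fix $r$ and let $\xi\to\infty$. Implicit constants may depend on $r$.

**Step 1: Construction.** On $\mathbb R^r$, let

$$
R_{ij}=r+1-\max(i,j),\qquad E=4\xi R,\qquad A=\Lambda=\mathrm{diag}(\xi^{-2i}),\qquad B=\Lambda^{-1}.
$$

The matrix $R$ has determinant $1$. Its inverse is tridiagonal, with diagonal $(1,2,\dots,2)$ and adjacent entries $-1$. Hence

$$
\|\Lambda^{1/2}E^{-1}\Lambda^{-1/2}\|\le\frac{2+\xi+\xi^{-1}}{4\xi}\le1,
$$

which means $E\Lambda E\succeq\Lambda$. After the substitution $w=E^{1/2}x$, the triple $(E,A,B)$ is therefore the envelope triple of

$$
S_w=E^{-1/2}\Lambda E^{-1/2}\preceq S_t=E^{1/2}\Lambda E^{1/2}.
$$

Take the direct sum of this *main block* with a *second block* of dimension $r-1$, on which $S_t=I$ and $S_w=I/\log\xi$. The main block as a whole has gain $2r\log(4\xi)$. Each direction in the second block has gain $\log\log\xi$.

We use the following consequence of (6). If all three forms are block diagonal and one block has a strictly larger one-dimensional optimum, then every maximizer lies in that block.

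**Step 2: The first direction.** For large $\xi$, the first direction $v$ lies in the main block. Normalize $|v|=1$ in the coordinates $x$. Comparison with $e_1$ gives

$$
1\le A[v]B[v]=\sum_{i,j}\xi^{2(j-i)}v_i^2v_j^2\le R[v]^2/r^2.
$$

The right side is bounded, so every limit point of $v$ is some $\pm e_i$ with $R_{ii}\ge r$. Up to sign, $v\to e_1$. The display then gives $A[v]B[v]\to1$, and hence $\sum_{j\ge2}\xi^{2(j-1)}v_j^2\to0$. Thus the direction of $\Lambda^{-1/2}v$ also tends to $e_1$, and $G(v)=2\log\xi+O(1)$.

**Step 3: The remaining directions.** A later candidate $x$ in the main block, normalized by $|x|=1$, satisfies $x^\top Rv=0$. The vector $Rv$ tends to $Re_1$, whose entries lie in $[1,r]$. So there are indices $i<j$ with $|x_i|,|x_j|\ge a$, where $a>0$ depends only on $r$. It follows that $A[x]B[x]\ge a^4\xi^2$.

The vector $\Lambda^{-1/2}x$ has norm at least $a\xi^2$, and its first coordinate has magnitude at most $\xi$. Its angle with $\Lambda^{-1/2}v$ therefore tends to $\pi/2$, uniformly in $x$. Hence $(B/\mathbb Rv)[x]\ge B[x]/2$ for large $\xi$. Since $E[x]=O(\xi)$, the score of $x$ satisfies

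$$
2\log E[x]-\log A[x]-\log(B/\mathbb Rv)[x]\le O(1)<\log\log\xi.
$$

Selecting directions in the second block does not change these scores, so all remaining steps choose that block. The output has gain $2\log\xi+O(\log\log\xi)$, while $G_r^*\ge2r\log(4\xi)$. ∎

## Appendix C: Proof of Theorem 9

We use two published results.

**(H1) Max-Cut** (Berman and Karpinski, 1999). For a graph on $N$ vertices, let $\nu N$ be the least number of uncut edges over all bipartitions. There is a constant $\zeta>0$ such that estimating $\nu$ within additive error $\zeta$ is NP-hard on graphs of degree at most three.

**(H2) Expansion** (Selberg's theorem; see Lubotzky, 1994, Section 4.4). The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ form an expander family. Equivalently, there is an absolute constant $c_0$ with the following property. In every orthogonal representation of the group, a vector that each generator moves by at most $\alpha$ lies within $c_0\alpha$ of its group average.

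Let $\delta>0$ be a small rational constant, to be fixed at the end. All implicit constants in this appendix are absolute and independent of $\delta$. We write $[X,Y]=XY-YX$.

**Step 1: Construction.** Replace the graph by two disjoint copies of itself. This preserves $\nu$ and ensures that some optimal bipartition has equal sides. Label the vertices of the new graph $1,\dots,N$.

Choose a prime $p>\max(N,\delta^{-2})$ of polynomial size. Let $\Omega=\mathbb F_p\cup\{\infty\}$ be the projective line, and put $m=p+1$ and $\ell=Nm$. On $\mathbb R^\ell=\mathbb R^N\otimes\mathbb R^\Omega$, let $U_0=I$, and let $U_1,U_2,U_3$ be the permutation matrices of

$$
(v,x)\mapsto(v,x+1),\qquad(v,x)\mapsto(v,-1/x),\qquad(v,x)\mapsto(v,x+v).
$$

Let $L$ be the adjacency matrix of the graph tensored with $I_m$.

Set $d=6\ell$, $r=3\ell$ and $D=\mathrm{diag}(1,\dots,6)\otimes I_\ell$. Let $K$ be the skew-symmetric matrix with $6\times6$ blocks, zero diagonal blocks, and the following nonzero blocks above the diagonal:

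$$
K_{12}=\delta L,\qquad K_{1,3+j}=I,\qquad K_{2,3+j}=U_j\qquad(j=0,1,2,3).
$$

Both $D$ and $K$ have operator norm $O(1)$. For an orthogonal projector $P$ of rank $r$, define

$$
\omega(P)=\|\delta^{-2}[D,P]-K\|_F.
$$

Steps 2 and 3 show that

$$
\min_P\omega(P)=\delta\sqrt\ell\,\big(2\sqrt\nu+O(\delta)\big). \tag{14}
$$

For $s\in\mathbb R^N$, write $Q(s)=\mathrm{diag}(1,1,-1,-1,-1,-1)\otimes\mathrm{diag}(s)\otimes I_m$.

**Step 2: Upper bound in (14).** Let $s\in\{\pm1\}^N$ be an optimal bipartition with equal sides, and put $Q_0=Q(s)$. Split $K=K^{=}+K^{\ne}$, where

$$
K^{=}=\tfrac12(K+Q_0KQ_0)
$$

keeps the entries whose two indices have the same sign in $Q_0$. Each $U_j$ preserves the vertex coordinate, so only blocks $(1,2)$ and $(2,1)$ contribute to $K^{=}$. Each uncut edge contributes $4m$ entries of magnitude $\delta$. Hence $\|K^{=}\|_F=2\delta\sqrt{\ell\nu}$.

Let $Y$ have blocks $Y_{ab}=K^{\ne}_{ab}/(a-b)$ for $a\ne b$, and zero diagonal blocks. Then $Y$ is symmetric and anticommutes with $Q_0$. It satisfies $\|Y\|=O(1)$ and $[D,Y]=K^{\ne}$. The matrix

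$$
Q=(Q_0+2\delta^2Y)(I+4\delta^4Y^2)^{-1/2}
$$

is a symmetric involution. Scaling $Y$ to zero joins it continuously to $Q_0$ through involutions, so its trace is zero. Thus $P=(I+Q)/2$ is a projector of rank $r$.

In operator norm, $P=(I+Q_0)/2+\delta^2Y+O(\delta^4)$. Therefore $\omega(P)\le\|K^{=}\|_F+O(\delta^2\sqrt\ell)$.

**Step 3: Lower bound in (14).** Let $P$ minimize $\omega$, and write $\omega=\omega(P)$. By Step 2, $\omega=O(\delta\sqrt\ell)$. Put $Q=2P-I$, with diagonal blocks $Q_1,\dots,Q_6$.

The identity $P^2=P$ implies that $[D,P]$ anticommutes with $Q$. Hence $\|QK+KQ\|_F\le2\omega$. Also,

$$
\|[D,P]\|_F\le\delta^2(\|K\|_F+\omega)=O(\delta^2\sqrt\ell),
$$

so the off-diagonal blocks of $Q$ have total Frobenius norm $O(\delta^2\sqrt\ell)$. Discarding them gives

$$
\Big(\sum_{a,b}\|Q_aK_{ab}+K_{ab}Q_b\|_F^2\Big)^{1/2}\le2\omega+O(\delta^2\sqrt\ell). \tag{15}
$$

Write $X\approx X'$ when $\|X-X'\|_F=O(\delta\sqrt\ell)$. In (15), the blocks $(1,3+j)$ give $Q_{3+j}\approx-Q_1$. Block $(2,3)$ then gives $Q_2\approx Q_1$, and the blocks $(2,3+j)$ give

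$$
[Q_1,U_j]\approx0\qquad(j=1,2,3).
$$

The group $\mathrm{SL}_2(\mathbb F_p)$ permutes $\Omega$ and acts on $\ell\times\ell$ matrices by conjugation. Its two generators act through $U_1$ and $U_2$. By (H2), $Q_1\approx\bar Q_1$, where $\bar Q_1$ is the group average of $Q_1$. The action on $\Omega$ is doubly transitive, so

$$
\bar Q_1=R\otimes(I-J)+R'\otimes J,\qquad J=\tfrac1m\mathbf 1\mathbf 1^\top.
$$

Averaging does not increase the operator norm, so $\|R\|,\|R'\|\le1$. Consequently $\|(R'-R)\otimes J\|_F\le2\sqrt N\le2\delta\sqrt\ell$, and $Q_1\approx R\otimes I$.

Next let $Z_v$ be the permutation matrix of $x\mapsto x+v$ on $\Omega$. The $(v,w)$ block of $[R\otimes I,U_3]$ is $R_{vw}(Z_w-Z_v)$. For $v\ne w$, we have $\|Z_w-Z_v\|_F^2=2p\ge m$. Since $[R\otimes I,U_3]\approx0$, it follows that $R\otimes I\approx\mathrm{diag}(z)\otimes I$, where $z$ is the diagonal of $R$. We have shown that $Q\approx Q(z)$.

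Let $s\in\{\pm1\}^N$ be a sign vector of $z$. The columns of $Q$ are unit vectors, so comparing column norms gives

$$
\|Q(s)-Q(z)\|_F\le\|Q-Q(z)\|_F.
$$

Hence $Q_1\approx Q_2\approx S$, where $S=\mathrm{diag}(s)\otimes I$.

Finally, keep only blocks $(1,2)$ and $(2,1)$ in (15). They carry a factor $\delta$, so replacing $Q_1$ and $Q_2$ by $S$ costs $O(\delta^2\sqrt\ell)$. We obtain

$$
\sqrt2\,\delta\,\|SL+LS\|_F\le2\omega+O(\delta^2\sqrt\ell).
$$

Each edge not cut by $s$ contributes $8m$ to $\|SL+LS\|_F^2$, so this quantity is at least $8\ell\nu$. This proves (14).

**Step 4: Passing to the likelihood.** Set $\varepsilon=\delta^7$ and

$$
C=I+\delta^2[D,K],\qquad S_t=I+\varepsilon D,\qquad S_w=S_t-\varepsilon^2C.
$$

The matrix $C$ is symmetric. For small $\delta$, we have $0\preceq C\preceq2I$ and $I\preceq S_w\preceq S_t\preceq2I$.

Let $W$ be an orthonormal basis of $\mathcal F$, and put $P=WW^\top$ and $\Theta=D[W]$. Uniformly in $W$, Taylor expansion gives

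$$
\begin{aligned}
-\log\det S_w[W]&=-\varepsilon\,\mathrm{tr}\,\Theta+\varepsilon^2\big(\mathrm{tr}(CP)+\tfrac12\|\Theta\|_F^2\big)+O(\varepsilon^3\ell),\\
-\log\det S_t^{-1}[W]&=\varepsilon\,\mathrm{tr}\,\Theta+\varepsilon^2\big(-\mathrm{tr}(D^2P)+\tfrac12\|\Theta\|_F^2\big)+O(\varepsilon^3\ell).
\end{aligned}
$$

We have $\mathrm{tr}(D^2P)-\|\Theta\|_F^2=\frac12\|[D,P]\|_F^2$ and $\mathrm{tr}(CP)=r+\delta^2\langle K,[D,P]\rangle$. Adding the two expansions and completing the square gives

$$
\varepsilon^{-2}G(\mathcal F)=r+\tfrac12\delta^4\big(\|K\|_F^2-\omega(P)^2\big)+O(\varepsilon\ell).
$$

By (14),

$$
\varepsilon^{-2}G_r^*=r+\tfrac12\delta^4\|K\|_F^2-2\delta^6\ell\,\big(\nu+O(\delta)\big).
$$

The first two terms are explicit, and the whole expression is $O(\ell)$. An estimate of $G_r^*$ with relative error $O(\delta^7)$ therefore determines $\nu$ within $O(\delta)$. Fix $\delta$ so that this error is below $\zeta$, and take $c=\delta^7$. The construction has polynomial size and entries of bounded bit length, so (H1) proves the first claim.

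The gain of a subspace with a rational basis can be evaluated to the required precision in polynomial time. Hence finding a subspace of gain at least $(1-c)G_r^*$ is also NP-hard. ∎
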